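# Minimax estimation in linear regression with ellipsoidal constraints and independent errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of $\beta$ in the model $Y=X\beta+\epsilon$ under weighted squared error loss. The parameter set is bounded, and the errors are independent, with mean zero, known variance $\sigma^2$ and otherwise arbitrary distributions. For errors that are only uncorrelated, the minimax linear estimator on an ellipsoid is known to be minimax among all estimators, provided the matrices of the problem commute. We show that independence changes this conclusion. If $X$ keeps full rank after deletion of any two rows, then no affine estimator is minimax on any bounded set with more than one point. For every other design a linear estimator is minimax on some ellipsoid. For a fixed design and ellipsoid, as $\sigma\to0$, the minimax risk agrees up to $o(\sigma^4)$ with that for normal errors if and only if the design does not split off a coefficient observed only once or twice. For sufficiently small ellipsoids with a unique longest axis in the norm of the loss, we find an exact minimax estimator for every design.

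*Keywords:* Linear regression; Minimax estimator; Independent errors; Second-order minimaxity

## 1. Introduction

Let the observations follow the model

$$Y=X\beta+\epsilon, \tag{1}$$

where $X\in R^{n\times p}$ is a known matrix of rank $p$ without zero rows. The errors $\epsilon_1,\dots,\epsilon_n$ have mean zero and known variance $\sigma^2>0$. The vector $\beta$ belongs to a given bounded set $\Theta$, the principal example being the ellipsoid

$$\Theta=\{\beta:\beta'B\beta\le\rho\} \tag{2}$$

with $B$ positive definite and $\rho>0$. Fix a positive definite matrix $A$, put $\|z\|_A^2=z'Az$, and write $|z|$ for the Euclidean norm. If $\epsilon$ has distribution $P$, the risk of an estimator $\widehat\beta$ is

$$R(\widehat\beta,\beta,P)=E_P\|\widehat\beta(Y)-\beta\|_A^2 .$$

Let $\mathscr P$ consist of all error distributions with mean zero and covariance matrix $\sigma^2I_n$, and let $\mathscr P_I\subset\mathscr P$ consist of those with independent components. Our subject is the minimax risk

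$$r(\sigma)=\inf_{\widehat\beta}\ \sup_{\beta\in\Theta,\ P\in\mathscr P_I}R(\widehat\beta,\beta,P),$$

where the infimum is over all Borel estimators. Unless stated otherwise, "minimax" refers to this problem. We write $r_L(\sigma)$ for the corresponding value when only linear estimators are allowed, and $r_N(\sigma)$ for the value when the errors are known to be normal. Clearly $r_N\le r\le r_L$.

The linear problem goes back to Kuks and Olman (1971, 1972); see also Pilz (1986), Gaffke and Heiligers (1989) and Blaker (2000). With normal errors, minimax linear estimators can be improved (Sacks and Strawderman, 1982), though for many parameter sets not by much (Donoho et al., 1990; Juditsky and Nemirovski, 2018). For small $\sigma$ the normal minimax risk was found by Levit (1980), Berkhin and Levit (1980) and Bickel (1981). With $\Sigma=(X'X)^{-1}$ and $\Theta$ a smooth convex body, it is

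$$\sigma^2\operatorname{tr}(A\Sigma)-4\lambda\sigma^4+o(\sigma^4), \tag{3}$$

where $\lambda$ is the smallest Dirichlet eigenvalue of the operator $-\operatorname{div}(\Sigma A\Sigma\nabla)$ in $\Theta$. The first term is the risk of least squares, so the second measures the value of the constraint. Melkman and Ritov (1987) studied such expansions for a fixed non-normal distribution, and Fathi et al. (2022) studied shrinkage under various structural assumptions on the noise. These results are not uniform over all distributions with a given variance.

The uniform problem was considered by Wilczyński (2007). He proved that if $X'X$, $A$ and $B$ commute, the minimax risk over the ellipsoid (2) and the class $\mathscr P$ equals $r_L$. His least favourable errors, however, have independent components only after a rotation of the sample space. In the original coordinates they are in general dependent. This leaves open whether linear estimation remains optimal under the usual assumption of independent errors, and what replaces it if it does not. The answers involve two conditions on the design.

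**Condition 1.** Every non-zero vector $Xu$ has at least three non-zero components. Equivalently, deleting at most two rows of $X$ never lowers its rank.

Let $H=X(X'X)^{-1}X'$, and join two indices $i\ne j$ by an edge when $H_{ij}\neq0$. We call the connected components of this graph the *blocks* of the design.

**Condition 2.** Every block contains at least three indices.

Condition 2 fails exactly when, after a linear change of parameter, some coefficient enters only one or two observations and those observations involve no other coefficient. Hence Condition 1 implies Condition 2. A straight line observed at three distinct points satisfies Condition 2 but not Condition 1.

We prove that Condition 1 is necessary and sufficient for affine estimators to fail to be minimax on every bounded set with more than one point (Theorem 2). For a smooth convex body $\Theta$, we prove that Condition 2 is necessary and sufficient for $r(\sigma)$ to have the normal expansion (3) (Theorem 3). Here $n$ is fixed, so no central limit theorem is involved, and no moment beyond the second is assumed. In Section 3 we solve the minimax problem exactly for small ellipsoids with a unique longest axis. None of these theorems requires commuting matrices. We do not obtain a general formula for $r(\sigma)$ at intermediate noise levels.

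## 2. Main results

We first recall the solution of the diagonal linear problem (Blaker, 2000; see also Wilczyński, 2007, formulas (11)–(13)).

**Theorem 1.** *Let $\Theta$ be the ellipsoid (2), let $X'X=\operatorname{diag}(d_1^2,\dots,d_p^2)$, and let $A$ and $B$ be diagonal. There is a point $\beta^*\in\Theta$ such that the estimator with components*

$$\frac{\beta_j^{*2}\,(X'Y)_j}{\sigma^2+d_j^2\beta_j^{*2}},\qquad j=1,\dots,p, \tag{4}$$

*is minimax linear, and its risk attains its maximum over $\Theta$ at each point $(\pm\beta_1^*,\dots,\pm\beta_p^*)'$.*

A function on $R^n$ is *multi-affine* if it is affine in each variable separately. Under independence, the risk of a multi-affine estimator does not depend on the error distribution. Such functions are classical in unbiased estimation (Halmos, 1946), and part (b) below follows the leave-out idea used in regression by Kline et al. (2020).

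**Lemma 1.** (a) *If $g$ is multi-affine, $\mu\in R^n$ and $P\in\mathscr P_I$, then*

$$Eg(\mu+\epsilon)=g(\mu),\qquad E\epsilon_ig(\mu+\epsilon)=\sigma^2\partial_ig(\mu),\qquad Eg(\mu+\epsilon)^2=\sum_{S\subset\{1,\dots,n\}}\sigma^{2|S|}(\partial_Sg(\mu))^2,$$

*where $\partial_S=\prod_{i\in S}\partial_i$.*

(b) *Under Condition 1, every polynomial in $\beta$ of degree at most three equals $g(X\beta)$ for some multi-affine $g$ of degree at most three.*

**Proof.** We have $g(\mu+\epsilon)=\sum_S\partial_Sg(\mu)\prod_{i\in S}\epsilon_i$, and the products are orthogonal in $L^2(P)$. This gives (a).

For (b), let $x_i'$ be the rows of $X$ and consider a product of at most three linear forms in $\beta$. Expand the first in the forms $x_i'\beta$. In the term with index $i$, expand the second in the forms $x_j'\beta$ with $j\ne i$. In the term with indices $i,j$, expand the third in the forms $x_k'\beta$ with $k\ne i,j$. Condition 1 makes each step possible. $\square$

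Our lower bounds use two-point errors that depend on the parameter, as do those of Hodges and Lehmann (1950) and Wilczyński (2007). For $\mu\in R^n$ put

$$s_i=(\sigma^2+\mu_i^2)^{1/2},\qquad b_i=\operatorname{arsinh}(\mu_i/\sigma),\qquad \Psi(\mu)=2^{-n}\prod_{i=1}^n\frac{\sigma}{s_i}\sum_{\xi\in\{-1,1\}^n}\frac1{\cosh(b'\xi)}. \tag{5}$$

**Lemma 2.** *Let $\tau=\pm1$ with equal probabilities. Given $\tau$, let $\xi_1,\dots,\xi_n$ be independent signs with means $\tau\mu_i/s_i$, and put $Y_i=s_i\xi_i$. Then, given $\tau$, the distribution of $Y-\tau\mu$ belongs to $\mathscr P_I$, and*

$$E(\tau\mid Y)=\tanh(b'\xi),\qquad E\operatorname{Var}(\tau\mid Y)=\Psi(\mu).$$

*If $\mu$ has at most two non-zero components, then $E(\tau\mid Y)=\mu'Y/(\sigma^2+|\mu|^2)$.*

**Proof.** Given $\tau$, the variable $Y_i$ has mean $\tau\mu_i$ and variance $s_i^2-\mu_i^2=\sigma^2$. Since $\tanh b_i=\mu_i/s_i$ and $\cosh b_i=s_i/\sigma$, the conditional probability of $\xi$ is $2^{-n}e^{\tau b'\xi}\prod_i(\sigma/s_i)$. Both displayed formulas follow from Bayes' rule.

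An odd function of at most two signs is linear. In the last case $E(\tau\mid Y)$ therefore equals the best linear predictor $\mu'(\sigma^2I_n+\mu\mu')^{-1}Y=\mu'Y/(\sigma^2+|\mu|^2)$. $\square$

We shall use the standard fact that a Bayes rule whose Bayes risk equals its maximal risk is minimax. It shows that Wilczyński's theorem survives independence when each coefficient is observed separately and at most twice.

**Proposition 1.** *Suppose that each row of $X$ has one non-zero entry and each column has at most two. If $\Theta$ is the ellipsoid (2) and $A,B$ are diagonal, then $r(\sigma)=r_L(\sigma)$ for every $\sigma$.*

**Proof.** Take $\beta^*$ from Theorem 1 and let $\beta_j=\tau_j\beta_j^*$ with independent fair signs $\tau_j$. Independently for each $j$, generate the observations involving $\beta_j$ as in Lemma 2. The posterior mean is then (4), and the prior is concentrated where its risk is maximal. $\square$

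For the remaining proofs of this section we pass to a canonical form. Replace $\beta$, $\Theta$, $X$ and $A$ by $\Sigma^{-1/2}\beta$, $\Sigma^{-1/2}\Theta$, $X\Sigma^{1/2}$ and $\Sigma^{1/2}A\Sigma^{1/2}$. This preserves the risks, the matrix $H$, both conditions and the eigenvalue $\lambda$. We may thus assume that $X'X=I_p$, and we write

$$Z=X'Y=\beta+U,\qquad U=X'\epsilon,\qquad H=XX',\qquad M=I_n-H .$$

**Theorem 2.** *Let $\sigma>0$ and let $A$ be any positive definite matrix.*

(a) *Suppose that Condition 1 holds and that $\Theta$ is bounded and has at least two points. For every affine estimator there is a multi-affine estimator of degree at most three with strictly smaller maximal risk over $\Theta$ and $\mathscr P_I$. In particular, no affine estimator is minimax.*

(b) *If Condition 1 fails, there is an ellipsoid (2) on which a linear estimator is minimax.*

**Proof.** (a) Replacing $Y$ by $HY$ in an affine estimator preserves its bias and does not increase its risk. It therefore suffices to consider $\widehat\beta=CZ+c$. Put

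$$\eta(\beta)=(C-I_p)\beta+c,\qquad q=\|\eta\|_A^2,\qquad \bar q=\sup_\Theta q,\qquad S=\sigma^2(C-I_p)C'.$$

The maximal risk of $\widehat\beta$ is $\bar R=\sigma^2\operatorname{tr}(C'AC)+\bar q$.

Let $\gamma:R^p\to R^p$ be a polynomial map of degree at most three, with Jacobian matrix $D\gamma$. By Lemma 1(b) there is a multi-affine map $g$ with $g(X\beta)=\gamma(\beta)$ for all $\beta\in R^p$. By Lemma 1(a), $Eg(Y)=\gamma(\beta)$ and $Eg(Y)U'=\sigma^2D\gamma(\beta)$. Moreover, $E\|g(Y)\|_A^2$ is bounded on $\Theta\times\mathscr P_I$. Hence, uniformly on this set,

$$R(\widehat\beta+tg,\beta,P)-\bar R=q-\bar q+2t\,\mathcal T\gamma+O(t^2),\qquad \mathcal T\gamma=\eta'A\gamma+\sigma^2\operatorname{tr}(C'A\,D\gamma). \tag{6}$$

Suppose first that $S\ne0$, and take

$$\gamma=(q-\bar q)\eta-2S'A\eta .$$

Then $D\gamma=\{(q-\bar q)I_p+2\eta\eta'A-2S'A\}(C-I_p)$, so that

$$\eta'A\gamma=(q-\bar q)q-2\eta'ASA\eta,$$

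$$\sigma^2\operatorname{tr}(C'A\,D\gamma)=(q-\bar q)\operatorname{tr}(AS)+2\eta'ASA\eta-2\operatorname{tr}(AS'AS).$$

The risk difference in (6) becomes

$$(q-\bar q)\{1+2t(q+\operatorname{tr}(AS))\}-4t\operatorname{tr}(AS'AS)+O(t^2).$$

For small $t>0$ the first term is non-positive on $\Theta$. The number $\operatorname{tr}(AS'AS)$ is the squared Frobenius norm of $A^{1/2}SA^{1/2}$ and is positive. The supremum of the difference is therefore negative for small $t>0$.

If $S=0$ and $\bar q>0$, take $\gamma=-\eta$. Then $\mathcal T\gamma=-q$, and the difference is at most $-2t\bar q+O(t^2)$.

Finally, if $\bar q=0$, then $\eta=0$ on $\Theta$, and $C\neq0$ because $\Theta$ has two points. The choice $\gamma=-C\beta$ gives $\mathcal T\gamma=-\sigma^2\operatorname{tr}(C'AC)<0$ on $\Theta$. This proves (a).

(b) Choose a unit vector $u$ such that $Xu$ has at most two non-zero components. Put $a=1/(1+\sigma^2)$ and

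$$B=(I_p-auu')A(I_p-auu'),\qquad \rho=u'Bu .$$

The matrix $B$ is positive definite. The estimator $auu'Z$ has risk $a^2\sigma^2\|u\|_A^2+\beta'B\beta$, which is maximal over (2) at $\pm u$. By Lemma 2 with $\mu=Xu$, it is the posterior mean of $\beta=\tau u$. It is therefore minimax. $\square$

We now ask how much can be gained. For normal errors, the expansion (3) is approached by estimators $Z+\sigma^2G(Z)$ with smooth $G$. This construction is not uniform over $\mathscr P_I$: an error of order one may occur with probability of order $\sigma^2$, and this changes the risk by order $\sigma^4$.

The next lemma removes the difficulty by adding a small data-dependent reweighting of the observations, which lowers the risk when such large errors are present. The need for three observations recalls the theorem of Kagan et al. (1965): in a sample of size at least three, the mean has zero regression on the residuals only for normal errors.

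Write an arbitrary estimator as $\widehat\beta=Z+\sigma^2g(Y)$. When its risk is finite, put

$$\Delta(g,\beta,P)=\frac{R(\widehat\beta,\beta,P)-\sigma^2\operatorname{tr}A}{\sigma^4}=E\|g(Y)\|_A^2+2\sigma^{-2}E\,U'Ag(Y). \tag{7}$$

**Lemma 3.** *Suppose that $X'X=I_p$, that Condition 2 holds and that $\Theta$ is bounded. Let $G:R^p\to R^p$ be smooth with compact support. There are functions $g_\sigma$ and a constant $c$ such that, for all $0<\sigma\le1$, $\beta\in\Theta$ and $P\in\mathscr P_I$,*

$$\Delta(g_\sigma,\beta,P)\le\|G(\beta)\|_A^2+2\operatorname{div}(AG)(\beta)+c\,\sigma^{1/2}.$$

**Proof.** Let $e_1,\dots,e_n$ be the standard basis of $R^n$. For a block $V$, consider its residual sum of squares

$$Q_V(y)=\sum_{j\in V}(My)_j^2=\sum_{j,l\in V}M_{jl}y_jy_l .$$

Since $|V|\ge3$, each monomial omits some variable $y_i$ with $i\in V$. We can therefore write $Q_V=\sum_{i\in V}Q_i$, where the quadratic form $Q_i$ does not involve $y_i$. Put $k_i=Q_V/|V|-Q_i$ for $i\in V$. For $\mu=X\beta$ and $t\in R$ we then have

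$$\sum_{i\in V}k_i\equiv0,\qquad k_i(\mu+te_i)=k_i(\mu)+\frac{M_{ii}}{|V|}\,t^2 . \tag{8}$$

Here $M_{ii}=\sum_jM_{ij}^2>0$, because $i$ has a neighbour in its block.

Let $\Lambda$ be the matrix with entries $H_{ij}M_{ij}$. Its off-diagonal entries are $-H_{ij}^2$, and its rows sum to zero because $HM=0$. Thus $\Lambda$ is the Laplacian of a weighted graph whose components are the blocks, and its range consists of the vectors that sum to zero on each block. By (8), $k(y)=(k_1(y),\dots,k_n(y))'$ always lies in this range.

Let $\chi(y)$ be obtained by clipping each component of $y$ to $[-L,L]$, where $L=1+\sup_\Theta|X\beta|$. With $\Lambda^+$ the Moore–Penrose inverse, define

$$W(y)=H\operatorname{diag}\{\Lambda^+k(\chi(y))\}\,M .$$

This matrix function is bounded and Lipschitz. It satisfies $WX=0$, $HW=W$ and $W_{ii}(y)=k_i(\chi(y))$. For $\mu\in X\Theta$ we have $\chi(\mu+te_i)=\mu+\tilde te_i$ with $|\tilde t|\ge\min(|t|,1)$. So (8) gives

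$$W_{ii}(\mu+te_i)\ge k_i(\mu)+c_1\min(t^2,1). \tag{9}$$

Here and below $c_1,c_2,\dots$ are positive constants that do not depend on $\sigma$, $\beta$ or $P$. We take

$$g_\sigma(Y)=G(Z)-\sigma^{-1/2}A^{-1}X'W(Y)Y .$$

Since $W(Y)Y=W(Y)\epsilon$, the $L^2$ norm of $g_\sigma(Y)-G(\beta)$ is $O(\sigma^{1/2})$. Hence

$$E\|g_\sigma(Y)\|_A^2\le\|G(\beta)\|_A^2+c_2\sigma^{1/2}. \tag{10}$$

Put $m_i=\min(|\epsilon_i|,1)$. The norm of $G(\beta+U)-G(\beta)-DG(\beta)U$ is at most a constant times $|U|\min(|U|,1)$, and $|U|\le\sqrt n\max_i|\epsilon_i|$. Therefore

$$E\,U'AG(Z)\le\sigma^2\operatorname{div}(AG)(\beta)+c_3\sum_iE\epsilon_i^2m_i . \tag{11}$$

It remains to treat $U'X'W(Y)Y=\sum_{i,j}\epsilon_i\epsilon_jW_{ij}(Y)$. By independence, $E\epsilon_i^2|\epsilon_j|\le\sigma^3$ for $i\ne j$. In a term with $i\ne j$, replace $W_{ij}(Y)$ by $W_{ij}(Y-\epsilon_ie_i)$. This changes the expectation by $O(\sigma^3)$, and the new expectation is zero. In a term with $i=j$, replacing $W_{ii}(Y)$ by $W_{ii}(\mu+\epsilon_ie_i)$ also changes the expectation by $O(\sigma^3)$. Since $\sum_i\sigma^2k_i(\mu)=0$, inequality (9) yields

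$$E\,U'X'W(Y)Y\ge c_1\sum_iE\epsilon_i^2m_i^2-c_4\sigma^3. \tag{12}$$

Substituting (10)–(12) into (7), we obtain

$$\Delta(g_\sigma,\beta,P)\le\|G(\beta)\|_A^2+2\operatorname{div}(AG)(\beta)+c_5\sigma^{1/2}+2\sigma^{-2}\sum_iE\epsilon_i^2\,(c_3m_i-c_1\sigma^{-1/2}m_i^2).$$

The last bracket never exceeds $c_3^2\sigma^{1/2}/(4c_1)$, and the lemma follows. $\square$

We can now determine the designs for which normal errors are least favourable to second order.

**Theorem 3.** *Let $\Theta$ be a compact convex set with non-empty interior and $C^\infty$ boundary, for instance the ellipsoid (2). Keep $X$, $A$ and $\Theta$ fixed, and let $\lambda$ be as in (3).*

(a) *If Condition 2 holds, then*

$$r(\sigma)=\sigma^2\operatorname{tr}(A\Sigma)-4\lambda\sigma^4+o(\sigma^4)\qquad\text{as }\sigma\to0 .$$

*Moreover, there is $c>0$ such that, for all small $\sigma$, every affine estimator has maximal risk at least $r(\sigma)+c\sigma^4$.*

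(b) *If Condition 2 fails, then*

$$\liminf_{\sigma\to0}\ \sigma^{-4}\{r(\sigma)-\sigma^2\operatorname{tr}(A\Sigma)\}>-4\lambda .$$

**Proof.** We use the canonical form and translate $\Theta$ so that $0$ is an interior point. Let $\phi$ be the first Dirichlet eigenfunction, so that $-\operatorname{div}(A\nabla\phi)=\lambda\phi$, normalized by $\int_\Theta\phi^2=1$. It is smooth up to the boundary and positive in the interior. By Hopf's lemma, its gradient at a boundary point is a positive multiple of the inner normal (see Evans, 2010, Sections 6.3–6.5). In the interior put $G^*=2\nabla\phi/\phi$. Then

$$\|G^*\|_A^2+2\operatorname{div}(AG^*)=-4\lambda,\qquad \int_\Theta\|G^*\|_A^2\,\phi^2=4\lambda . \tag{13}$$

We begin with the classical lower bound. Let $E_0$ refer to the Bayesian model in which $\beta$ has density $\phi^2$ and the errors are normal. The gradient in $\beta$ of the log-likelihood is $U/\sigma^2$, so integration by parts gives $E_0(U\mid Y)=-\sigma^2E_0(G^*(\beta)\mid Y)$. By (7) and (13), every estimator with bounded risk satisfies

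$$\sup_{\beta,P}\Delta(g,\beta,P)\ \ge\ E_0\|g(Y)-G^*(\beta)\|_A^2-4\lambda\ \ge\ -4\lambda . \tag{14}$$

(a) For $0<a<1$, choose a smooth compactly supported $G$ that equals $aG^*(a\beta)$ near $\Theta$. By Lemma 3 and (13),

$$\limsup_{\sigma\to0}\ \sup_{\beta,P}\Delta(g_\sigma,\beta,P)\le-4a^2\lambda .$$

Letting $a\to1$ and using (14) proves the expansion.

For an affine estimator, $E_0(g(Y)\mid\beta)$ is affine in $\beta$. By Jensen's inequality, the expectation in (14) is at least the squared distance in $L^2(\phi^2)$ from $G^*$ to the affine maps. This distance does not depend on $\sigma$, and it is positive because $G^*$ is continuous and unbounded in the interior of $\Theta$. This proves the second assertion.

(b) Let $V$ be a block with one or two indices. The corresponding diagonal block of $H$ is a projection of rank one. Indeed, $X$ has no zero row, and when $|V|=2$ this block is not diagonal. So there is a unit vector $v\in R^n$ with support $V$ such that $He_i=v_iv$ for $i\in V$. The unit vector $u=X'v$ satisfies

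$$Xu=v,\qquad x_i=v_iu\quad\text{for }i\in V. \tag{15}$$

Suppose that the assertion is false. By (14), along some sequence $\sigma\to0$ there are functions $g=g_\sigma$ with

$$\sup_{\beta,P}\Delta(g,\beta,P)\to-4\lambda,\qquad E_0\|g(Y)-G^*(\beta)\|_A^2\to0 . \tag{16}$$

We construct a second Bayesian model which shows that these two properties are incompatible.

*Choice of the prior.* Put $f=u'AG^*$ and $F_z(\ell)=f(z+\ell u)-f(z-\ell u)$. Let $\beta_0$ be a boundary point with outer normal $u$. Choose $\ell_0>0$ so that $\beta_0-tu$ is an interior point for $0<t\le2\ell_0$, and let $z_0=\beta_0-\ell_0u$.

Since $u'A\nabla\phi(\beta_0)<0$, we have $F_{z_0}(\ell)/\ell\to-\infty$ as $\ell\uparrow\ell_0$. The derivative of this ratio is therefore negative at some $\ell\in(0,\ell_0)$, which we now fix. By continuity there is a closed ball around $z_0$ on which $z\pm\ell u$ are interior points of $\Theta$ and

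$$F_z(\ell)/\ell-F_z'(\ell)>0, \tag{17}$$

where $F_z'$ is the derivative in $\ell$. Let $\omega$ be a probability density that is the square of a smooth function supported in this ball. Then $\int|\nabla\log\omega|^2\omega<\infty$.

*Choice of the errors.* Generate $\tau$ and $(J_i)_{i\in V}$ as $\tau$ and $(Y_i)$ are generated in Lemma 2, with $\mu_i=\ell v_i$ and with $\sigma^2/2$ in place of $\sigma^2$. Put $J_i=0$ for $i\notin V$. Let $N$ have independent centred normal components, with variance $\sigma^2/2$ on $V$ and $\sigma^2$ elsewhere. Let $z$ have density $\omega$, take $z$, $(\tau,J)$ and $N$ independent, and set

$$\beta=z+\tau\ell u,\qquad Y=Xz+J+N .$$

Then $\beta\in\Theta$. Given $(z,\tau)$, the error $\epsilon=J-\tau\ell v+N$ has a distribution in $\mathscr P_I$. Let $E_1$ and $P_1$ refer to this model.

By (15), $U=(v'J-\tau\ell)u+X'N$, and the last part of Lemma 2 gives

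$$E_1(v'J-\tau\ell\mid z,J,N)=\frac{\sigma^2\,v'J}{2\ell^2+\sigma^2}.$$

Put $\Gamma=I_p-uu'/2$. By (15), $\operatorname{Cov}(N)X=\sigma^2X\Gamma$. The gradient in $z$ of the log-density of $Y$ given $(z,J)$ is therefore $\sigma^{-2}\Gamma^{-1}X'N$. Integration by parts in $z$ yields

$$E_1(X'N\mid Y,J)=-\sigma^2\,\Gamma\, E_1(\nabla\log\omega(z)\mid Y,J).$$

Averaging (7) over $(z,\tau)$, we obtain

$$\sup_{\beta,P}\Delta(g,\beta,P)\ge E_1\{\|g(Y)\|_A^2+2g(Y)'AT\},\qquad T=\frac{v'J}{2\ell^2+\sigma^2}\,u-\Gamma\nabla\log\omega(z). \tag{18}$$

*Passage to the limit.* Let $\Omega_\pm$ be the event that $\pm v_iJ_i>0$ for all $i\in V$. Then $P_1(\Omega_\pm)\to1/2$. The integrand in (18) is at least $-\|T\|_A^2$, and $E_1(\|T\|_A^2\mid J)$ is uniformly bounded. The complement of $\Omega_+\cup\Omega_-$ thus contributes at least $-o(1)$.

On $\Omega_\pm$ the vector $J$ is non-random and equals $\pm\ell v+O(\sigma^2)$. The ratio of the $N(\delta,\sigma^2/2)$ density to the $N(0,\sigma^2)$ density is at most $\sqrt2\,e^{\delta^2/\sigma^2}$. Also, the density of $z\pm\ell u$ is at most a constant times $\phi^2$. It follows that the conditional density of $(z\pm\ell u,Y)$ given $\Omega_\pm$ is at most a constant, independent of small $\sigma$, times the density of $(\beta,Y)$ under $E_0$. Writing $G_\pm(z)=G^*(z\pm\ell u)$, we deduce from (16) that

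$$E_1\big(\|g(Y)-G_\pm(z)\|_A^2\mid\Omega_\pm\big)\to0 .$$

On $\Omega_\pm$ we also have $T=\pm u/(2\ell)-\Gamma\nabla\log\omega(z)+O(\sigma^2)$. The lower limit of the right-hand side of (18) is therefore at least

$$\frac12\sum_\pm\int\Big\{\Big(\|G_\pm\|_A^2\pm\frac{u'AG_\pm}{\ell}\Big)\omega-2G_\pm'A\Gamma\nabla\omega\Big\}dz .$$

Integrate the last term by parts, noting that

$$2\operatorname{div}(\Gamma AG_\pm)(z)=2\operatorname{div}(AG_\pm)(z)-u'\nabla f(z\pm\ell u).$$

By (13), the lower bound equals

$$-4\lambda+\frac12\int\{F_z(\ell)/\ell-F_z'(\ell)\}\,\omega(z)\,dz .$$

By (17) this exceeds $-4\lambda$, which contradicts (16). $\square$

Theorems 2(a) and 3(a) remain true if the errors are also required to be identically distributed. The upper bounds hold on all of $\mathscr P_I$, and the lower bounds need only normal errors.

As an illustration, let each of $p$ means be observed $m$ times, and take the ellipsoid (2) with $A=B=X'X$. Then $r_L(\sigma)=p\sigma^2\rho/(\rho+p\sigma^2)$ and $\lambda=j^2/\rho$, where $j$ is the first positive zero of the Bessel function of order $p/2-1$. Proposition 1 and Theorem 3 give

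$$\lim_{\sigma\to0}\frac{\rho\,\{p\sigma^2-r(\sigma)\}}{\sigma^4}=\begin{cases}p^2&\text{if } m\le2,\\ 4j^2&\text{if } m\ge3.\end{cases}$$

The third replication raises the limit from $1$ to $\pi^2$ when $p=1$, and from $9$ to $4\pi^2$ when $p=3$. Further replications leave it unchanged. Over the class $\mathscr P$, by Wilczyński's theorem, the limit is $p^2$ for every $m$.

## 3. The case of small ellipsoids

When a normal mean is confined to a short interval, a two-point prior is least favourable (Casella and Strawderman, 1981). We now prove a counterpart for $\mathscr P_I$, which identifies both a minimax estimator and least favourable errors. Neither Condition 1 nor Condition 2 is needed.

For $\mu\in R^n$, with $s_i$ and $b_i$ as in (5), define

$$f_\mu(y)=2^{-n}\sum_{\xi\in\{-1,1\}^n}\tanh(b'\xi)\prod_{i=1}^n\Big(1+\frac{\xi_iy_i}{s_i}\Big).$$

This function is odd and multi-affine. At the vertices of the box $\prod_i[-s_i,s_i]$ it agrees with the posterior mean in Lemma 2. Let $\alpha_1\ge\alpha_2$ be the two largest eigenvalues of $B^{-1}A$, with $\alpha_2=0$ if $p=1$.

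**Theorem 4.** *Let $\Theta$ be the ellipsoid (2), and suppose that*

$$\max_{\beta\in\Theta}|X\beta|^2\le\frac{\sigma^2}{20}\Big(1-\frac{\alpha_2}{\alpha_1}\Big). \tag{19}$$

*Let $\beta^*$ maximize $\Phi(\beta)=\|\beta\|_A^2\,\Psi(X\beta)$ over $\Theta$. Then the estimator $f_{X\beta^*}(Y)\,\beta^*$ is minimax, and $r(\sigma)=\Phi(\beta^*)$.*

**Proof.** By a linear change of parameter and by rescaling the data and the loss, we may assume that $\Theta$ is the unit ball, $\sigma=1$ and $\alpha_1=1$. Put $\kappa=\max_\Theta|X\beta|^2\le(1-\alpha_2)/20$, $\mu=X\beta^*$ and $f=f_\mu$.

By Lemma 1(a), the risk of the estimator does not depend on $P\in\mathscr P_I$. It equals $R(\beta)=\|\beta\|_A^2+h(\beta)$, where

$$h(\beta)=-2\beta'A\beta^*f(X\beta)+\|\beta^*\|_A^2\,Ef(X\beta+\epsilon)^2$$

is an even polynomial. By Lemma 2, $\Phi(\beta)$ is the least Bayes risk for the prior on $\pm\beta$ with the two-point errors of that lemma. Hence

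$$R\ge\Phi\ \text{ on }R^p,\qquad R(\beta^*)=\Phi(\beta^*)\le r(\sigma). \tag{20}$$

It suffices to show that $R$ attains its maximum over $\Theta$ at $\beta^*$.

We first bound the Hessian of $h$. The first two derivatives of $\tanh$ are bounded by one in absolute value, while $|b_i|\le|\mu_i|$ and $s_i\ge1$. Taking differences between vertices of the box shows that, at every vertex,

$$|f|\le1,\qquad|\partial_if|\le|\mu_i|,\qquad|\partial_i\partial_jf|\le|\mu_i\mu_j|.$$

For $v=Xd$ with $|d|=1$, the directional derivatives therefore satisfy $|\partial_vf|\le\kappa$ and $|\partial_v^2f|\le\kappa^2$ at the vertices. All these derivatives are multi-affine, so the bounds hold on the whole box, which contains $X\Theta$.

We also need the following inequality for multi-affine $g$ and $y\in R^n$:

$$Eg(y+\epsilon)^2\le e^{|y|^2}\max_{\text{vertices}}g^2. \tag{21}$$

To prove it, let $\tilde Y_i=\pm s_i$ have mean $y_i/(1+y_i^2)$. Expanding both sides shows that

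$$E\{a+c(y_i+\epsilon_i)\}^2\le(1+y_i^2)\,E(a+c\tilde Y_i)^2$$

for all real $a,c$. Applying this to one coordinate at a time gives (21).

By these bounds and the Cauchy–Schwarz inequality, the second derivative of $h$ in any unit direction, at any point of $\Theta$, is bounded in absolute value by

$$4\kappa+2\kappa^2+4e^\kappa\kappa^2\le5\kappa. \tag{22}$$

Since $\nabla h(0)=0$, it follows that $|\nabla h(\beta^*)|\le5\kappa$.

For $y\in X\Theta$, Lemmas 1 and 2 give $\Psi(y)=1-f_y(y)$. The bound on first derivatives, applied to $f_y$, gives $f_y(y)\le|y|^2$. Hence $1-\kappa\le\Psi\le1$ on $X\Theta$, and

$$\|\beta^*\|_A^2\ge\Phi(\beta^*)\ge1-\kappa .$$

The function $\Phi$ is smooth, so (20) and the choice of $\beta^*$ imply

$$2A\beta^*+\nabla h(\beta^*)=\nabla R(\beta^*)=\nabla\Phi(\beta^*)=2\nu\beta^* \tag{23}$$

for some real $\nu$, with $\nu=0$ if $|\beta^*|<1$. Taking the inner product with $\beta^*$ gives $\nu|\beta^*|^2\ge1-\frac72\kappa>0$. Thus $|\beta^*|=1$ and $\nu\ge1-\frac72\kappa$. For $w$ orthogonal to $\beta^*$ we have

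$$2|w'A\beta^*|\le5\kappa|w|,\qquad w'Aw\le(\alpha_2+\kappa)|w|^2. \tag{24}$$

The first inequality follows from (23). The second holds because the trace of $A$ on any plane is at most $1+\alpha_2$.

Now let $\beta\in\Theta$. As $R$ is even, we may assume that $\beta=(1-t)\beta^*+w$, where $0\le t\le1$, $w'\beta^*=0$ and $|w|^2\le2t-t^2\le1$. Then $|\beta-\beta^*|^2\le2t$. Taylor's formula and (22)–(24) yield

$$\begin{aligned}R(\beta)-R(\beta^*)&\le-2\nu t+\|\beta-\beta^*\|_A^2+5\kappa t\\&\le-(2-7\kappa)t+t^2+5\kappa t+(\alpha_2+\kappa)(2t-t^2)+5\kappa t\\&\le t\,\{19\kappa-(1-\alpha_2)\}\le0 .\end{aligned}$$

This completes the proof. $\square$

The constant in (19) is not sharp. By (20), the conclusion holds whenever the risk of the estimator, an explicit polynomial, is maximal at $\beta^*$. For example, let $Y_i=\beta+\epsilon_i$ for $i=1,2,3$, with $|\beta|\le1$, $A=1$ and $\sigma^2=2$. With $\beta^*=1$ the estimator is

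$$\frac29\,(Y_1+Y_2+Y_3)-\frac1{27}\,Y_1Y_2Y_3 .$$

By Lemma 1(a), its risk under every $P\in\mathscr P_I$ is $(224+21\beta^2+24\beta^4+\beta^6)/729$, which is maximal at $\beta=\pm1$. The estimator is therefore minimax for independent errors, with maximal risk $10/27$. For errors that are only uncorrelated, the minimax risk is the linear value $2/5$.

## References

Berkhin, P.E., Levit, B.Ya., 1980. Second-order asymptotically minimax estimates for the mean of a normal population. Problems Inform. Transmission 16, 212–229.

Bickel, P.J., 1981. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. Ann. Statist. 9, 1301–1309.

Blaker, H., 2000. Minimax estimation in linear regression under restrictions. J. Statist. Plann. Inference 90, 35–55.

Casella, G., Strawderman, W.E., 1981. Estimating a bounded normal mean. Ann. Statist. 9, 870–878.

Donoho, D.L., Liu, R.C., MacGibbon, B., 1990. Minimax risk over hyperrectangles, and implications. Ann. Statist. 18, 1416–1437.

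Evans, L.C., 2010. Partial Differential Equations, second ed. American Mathematical Society, Providence.

Fathi, M., Goldstein, L., Reinert, G., Saumard, A., 2022. Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. Ann. Statist. 50, 2737–2766.

Gaffke, N., Heiligers, B., 1989. Bayes, admissible, and minimax linear estimators in linear models with restricted parameter space. Statistics 20, 487–508.

Halmos, P.R., 1946. The theory of unbiased estimation. Ann. Math. Statist. 17, 34–43.

Hodges, J.L., Lehmann, E.L., 1950. Some problems in minimax point estimation. Ann. Math. Statist. 21, 182–197.

Juditsky, A., Nemirovski, A., 2018. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. Ann. Statist. 46, 1603–1629.

Kagan, A.M., Linnik, Yu.V., Rao, C.R., 1965. On a characterization of the normal law based on a property of the sample average. Sankhyā Ser. A 27, 405–406.

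Kline, P., Saggio, R., Sølvsten, M., 2020. Leave-out estimation of variance components. Econometrica 88, 1859–1898.

Kuks, J., Olman, W., 1971, 1972. Minimax linear estimation of regression coefficients I, II. Izv. Akad. Nauk Eston. SSR 20, 480–482; 21, 66–72 (in Russian).

Levit, B.Ya., 1980. On asymptotic minimax estimates of the second order. Theory Probab. Appl. 25, 552–568.

Melkman, A.A., Ritov, Y., 1987. Minimax estimation of the mean of a general distribution when the parameter space is restricted. Ann. Statist. 15, 432–442.

Pilz, J., 1986. Minimax linear regression estimation with symmetric parameter restrictions. J. Statist. Plann. Inference 13, 297–318.

Sacks, J., Strawderman, W., 1982. Improvements on linear minimax estimates. In: Gupta, S.S., Berger, J.O. (Eds.), Statistical Decision Theory and Related Topics III, vol. 2. Academic Press, New York, pp. 287–304.

Wilczyński, M., 2007. Minimax estimation in linear regression with ellipsoidal constraints. J. Statist. Plann. Inference 137, 79–86.
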